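\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hH}{\widehat H}
\newcommand{\hf}{\widehat f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{Bayesian Stochastic Gradient Descent with Decision-Dependent Data:\\ The Optimal Rate without Identifiability}
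\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Bayesian stochastic gradient descent method of Liu, Lin, and Zhou when the streaming data depend on the current decision. The existing guarantee is asymptotic, and it requires a discrete parameter that is identifiable from almost every single decision. We remove both requirements and prove a finite-time bound for smooth nonconvex problems with convex constraints and nondegenerate gradient noise. With step size $a$ and $T$ observations, the mean squared stationarity error of the true problem is $O(a)$ outside an event of probability $O(I_T/(Ta^2))$. Here $I_T$ is constant for finite models and $O(\log^2T)$ for regular parametric ones. Hence $\widetilde O(\epsilon^{-4})$ observations give an $\epsilon$-stationary point at any fixed confidence level, and no method has a better exponent. Among regular vanishing step sizes, $\sum_ta_t^2=\infty$ is exactly the condition that excludes spurious limits. With square-summable steps the method can converge to the worst feasible decision, even under the hypotheses of the earlier theorem.
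\end{abstract}

\noindent\textbf{Key words.} Bayesian learning, decision-dependent data, stochastic gradient descent, incomplete learning

\smallskip
\noindent\textbf{AMS subject classifications.} 90C15, 62L20

\section{Introduction}

In many stochastic optimization problems the distribution of the randomness must be learned from data that the decisions themselves generate. A seller, for example, observes demand only at the prices actually posted. Liu, Lin, and Zhou \cite{LLZ} proposed Bayesian stochastic gradient descent (Bayesian-SGD) for such problems. After each observation it updates a posterior on the distributional parameter and takes a projected stochastic gradient step on the posterior mean of the objective.

For decision-independent data and a finite parameter space, \cite{LLZ} recovers the classical nonconvex SGD rates of \cite{GL}. For decision-dependent data, its main result \cite[Theorem 3.21]{LLZ} asserts weak convergence to the limit set of the true projected gradient flow, for all step sizes with $a_t\to0$ and $\sum_ta_t=\infty$. It gives no rate. It assumes that the parameter space is discrete and that, at almost every fixed decision, the candidate densities are linearly independent.

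The last assumption excludes even linear demand with unknown intercept and slope, since a single price reveals only one combination of the two. The obstacle is real: a model can predict the data at the current decision perfectly and still have the wrong gradient there. In dynamic pricing this causes \emph{incomplete learning} by myopic Bayesian policies \cite{HKZ}, and the usual remedy is to force dispersion in the prices \cite{dBZ}. We show that the fluctuations of the SGD iterates already provide enough dispersion, unless the step sizes decay too quickly. A different form of implicit exploration by stochastic gradients was found for softmax bandit policies in \cite{Mei}.

The same problem is studied under the name of performative prediction \cite{PZMH}. For nonconvex objectives with Lipschitz gradient, model-free methods find an $\epsilon$-stationary point from $O(\epsilon^{-6})$ observations \cite{HT,LWYL,DXD}. This improves to $O(\epsilon^{-9/2})$ when the Hessian is Lipschitz \cite{LWYL}. The comparison in \cite[Table 1]{DXD} lists $O(\epsilon^{-5})$ for a nonconvex gradient method that uses a parametric model. Two-stage methods \cite{MPZ,LZ} fit a model on an exploratory design and then minimize the fitted objective. They give strong statistical guarantees, but need that design together with convexity or a global solver. Performative gradient descent \cite{IYZ} is closer to our setting, as it learns the response from its own trajectory, but it needs an accurate parameter estimate at each iterate. Like \cite{LLZ}, we assume a correctly specified model and use one observation and one gradient step per stage.

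This paper makes three contributions. First, we prove a finite-time bound for Bayesian-SGD with decision-dependent data (Theorem~\ref{thm:rate}). It needs no identifiability, allows continuous and infinite-dimensional parameters, and permits active constraints. To our knowledge no rate was known for this algorithm with such data. Second, the resulting exponent in $\widetilde O(\epsilon^{-4})$ is optimal among all methods (Proposition~\ref{prop:lower}). Third, we find the exact step size threshold for incomplete learning (Theorem~\ref{thm:threshold}). Its negative half shows that \cite[Theorem 3.21]{LLZ} does not hold as stated, so some change of hypotheses is unavoidable. In place of identifiability we assume uniform smoothness and nondegenerate gradient noise. The latter holds for the unmodified algorithm in the linear demand model. It can always be enforced by adding Gaussian noise of fixed variance to the gradient estimator.

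Section~\ref{sec:alg} recalls the algorithm, and Section~\ref{sec:conv} contains the convergence results. Section~\ref{sec:ex} treats two examples analytically, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Bayesian SGD with decision-dependent streaming data}\label{sec:alg}

The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\cX}H(x):=H(x,\theta^c),\qquad H(x,\theta):=\E_{f(\cdot;x,\theta)}[h(x,\xi)].
\end{equation}
The set $\cX\subset\R^d$ is compact and convex with nonempty interior. The true parameter $\theta^c$ lies in an arbitrary measurable space $\Theta$ with prior $\pi_0$. The functions $f(\xi;x,\theta)$ are positive, jointly measurable densities with respect to a fixed $\sigma$-finite measure. For the posterior $\pi_t$, write
\[
\hf_t(\xi;x)=\int f(\xi;x,\theta)\,\pi_t(d\theta),\qquad
\hH_t(x)=\int H(x,\theta)\,\pi_t(d\theta),\qquad e_t=\hH_t-H .
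\]

\begin{algorithm}[Bayesian-SGD]\label{alg}
Choose $x_1\in\cX$, step sizes $a_t\in(0,1]$, and a constant $\nu\ge0$. For $t=1,2,\dots$:
\begin{itemize}
\item Observe $y_t\sim f(\cdot;x_t,\theta^c)$ and set $\pi_t(d\theta)\propto f(y_t;x_t,\theta)\,\pi_{t-1}(d\theta)$.
\item Draw $\theta_t\sim\pi_t$, then $\xi_t\sim f(\cdot;x_t,\theta_t)$, and an independent standard normal $\zeta_t\in\R^d$. Set
\[
G_t=\nabla_xh(x_t,\xi_t)+h(x_t,\xi_t)\frac{\nabla_x\hf_t(\xi_t;x_t)}{\hf_t(\xi_t;x_t)}+\nu\zeta_t,
\qquad x_{t+1}=\Proj_\cX(x_t-a_tG_t).
\]
\end{itemize}
\end{algorithm}

With $\nu=0$ this is Algorithm 2.2 of \cite{LLZ} with one observation and one iteration per stage, the case analyzed there. Let $\cF_t$ be the history just before $y_t$ is observed, let $\cG_t=\sigma(\cF_t,y_t)$, and let $\E_t=\E[\,\cdot\mid\cF_t]$. Thus $x_t$ and $\pi_{t-1}$ are $\cF_t$-measurable. All probabilities refer to the fixed true parameter. We measure stationarity for the true problem by
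\[
S(x)=\big|x-\Proj_\cX\big(x-\nabla H(x)\big)\big|,
\]
where $|\cdot|$ is the Euclidean norm. The zeros of $S$ are the stationary points of \eqref{eq:problem}, and $S=|\nabla H|$ where the projection is inactive. We call $x$ $\epsilon$-stationary if $S(x)\le\epsilon$.

\section{Convergence analysis}\label{sec:conv}

Without identifiability the posterior need not be consistent. We therefore bound its error only along the trajectory, and then show that the trajectory spreads enough to turn accurate values into accurate gradients. Unless stated otherwise, $C$ denotes constants that depend only on $d$ and on the numbers $B,L,\sigma,p$ below.

\subsection{Convergence rate}

\begin{assumption}\label{as:reg}
The functions $h$ and $f$ are differentiable in $x$, and $H(x,\theta)$ and $\hf_t$ may be differentiated under their integrals. There are $B,L>0$ such that, for all $x$ and $\theta$, the map $\nabla_xH(\cdot,\theta)$ is $L$-Lipschitz and
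\[
\E_{f(\cdot;x,\theta)}[h^2]\le B^2,\qquad
\E_{f(\cdot;x,\theta)}\big|\nabla_xh+h\nabla_x\log f\big|^2+\nu^2d\le B^2 .
\]
\end{assumption}

It follows that $|H(x,\theta)|$, $|\nabla_xH(x,\theta)|$ and $S(x)$ are at most $B$, and that $S$ is $(2+L)$-Lipschitz. The vector $G_t-\nu\zeta_t$ is the conditional mean, given $\cG_t$ and $\xi_t$, of $\nabla_xh+h\nabla_x\log f$ evaluated at $(\xi_t,x_t,\theta_t)$. Hence
\begin{equation}\label{eq:G}
\E[G_t\mid\cG_t]=\nabla\hH_t(x_t),\qquad \E[|G_t|^2\mid\cG_t]\le B^2 .
\end{equation}
Let $\rho(f_1,f_2)=\|\sqrt{f_1}-\sqrt{f_2}\|_{L^2}$ be the Hellinger distance. Its square is convex in each argument and is at most the Kullback--Leibler divergence $D_{KL}(f_1\|f_2)$. If $f_1,f_2$ are mixtures of the densities $f(\cdot;x,\theta)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:hell}
\Big|\int h(x,\cdot)(f_1-f_2)\Big|\le2B\rho(f_1,f_2).
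\end{equation}

\begin{assumption}[Nondegenerate noise]\label{as:noise}
There are $\sigma,p\in(0,1]$ such that, for every $t$ and every $\cG_t$-measurable unit vector $v$ and real number $r$,
\[
\Prob\big(|\ip v{x_{t+1}}-r|\ge\sigma a_t\mid\cG_t\big)\ge p .
\]
\end{assumption}

This asks only for randomness on the scale of one SGD step. Proposition~\ref{prop:pricing} verifies it with $\nu=0$ for linear demand, and Remark~\ref{rem:degenerate} shows that it cannot be dropped.

\begin{lemma}\label{lem:dither}
Under Assumption~\ref{as:reg}, if $\nu>0$, then Assumption~\ref{as:noise} holds with $\sigma,p$ depending only on $B$, $\nu$ and $\cX$.
\end{lemma}

\begin{proof}
Let $\cX$ contain the ball with center $x^\circ$ and radius $r_0\le1$. By convexity it contains the ball with center $x_t+a_t(x^\circ-x_t)$ and radius $a_tr_0$. That ball contains a ball of radius $a_tr_0/4$ on which $|\ip v\cdot-r|\ge a_tr_0/2$. With conditional probability at least $3/4$ we have $|G_t-\nu\zeta_t|\le2B$. In that case $x_t-a_tG_t$ lies in the small ball whenever $\nu\zeta_t$ lies in a certain ball of radius $r_0/4$, whose center has norm at most $2B+\diam\cX+r_0$. The Gaussian measure of such balls is bounded below.
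\end{proof}

\begin{assumption}\label{as:step}
The sequence $a_t$ is nonincreasing, and $ta_t$ is nondecreasing.
\end{assumption}

This covers $a_t=a_1t^{-\alpha}$ for all $0\le\alpha\le1$. We describe the size of the model by prior mass and covering conditions of the kind introduced in \cite{GGV}.

\begin{assumption}\label{as:model}
For the horizon $T$, the numbers $\Gamma_T\ge1$, $N_T\ge8$ and $I_T:=\Gamma_T\log N_T$ satisfy the following.
\begin{itemize}
\item There is a set $\Theta_0$ with $\pi_0(\Theta_0)\ge e^{-\Gamma_T}$ such that $D_{KL}(f(\cdot;x,\theta^c)\|f(\cdot;x,\theta))\le\Gamma_T/T$ for all $\theta\in\Theta_0$ and all $x$.
\item There is a measurable partition of $\Theta$ into at most $N_T$ cells such that $\rho^2(f(\cdot;x,\theta),f(\cdot;x,\theta'))\le I_T/T$ for all $x$ and all $\theta,\theta'$ in a common cell.
\end{itemize}
\end{assumption}

If $\Theta$ is finite and $\pi_0(\theta^c)>0$, then $I_T$ can be taken constant. Next, suppose that $\Theta\subset\R^l$ is bounded, that the divergences are $O(|\theta-\theta'|^2)$ uniformly in $x$, and that balls of small radius $r$ about $\theta^c$ have prior mass at least a constant times $r^l$. Sets of diameter of order $T^{-1/2}$ then give $I_T=O(\log^2T)$. Finally, $I_T=o(T)$ is possible whenever $\Theta$ is totally bounded for $\sup_x\rho$ and the prior charges every uniform Kullback--Leibler neighborhood of $\theta^c$. None of these conditions asks that different parameters be distinguishable.

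The posterior error at the current decision is
\[
J_t=\int\rho^2\big(f(\cdot;x_t,\theta),f(\cdot;x_t,\theta^c)\big)\,\pi_{t-1}(d\theta).
\]
The next two lemmas, proved in Appendices~\ref{app:info} and~\ref{app:stable}, bound its sum and show that it controls the motion of the posterior. We write $\pi\varphi=\int\varphi\,d\pi$.

\begin{lemma}\label{lem:info}
Under Assumption~\ref{as:model}, $\sum_{t=1}^{2T}\E J_t\le26I_T$.
\end{lemma}

\begin{lemma}\label{lem:stable}
Let $\varphi:\Theta\to[-1,1]$ be a measurable function determined by $\cF_t$, and let $r\ge t-1$. Then
\[
|\E_t\pi_r\varphi-\pi_{t-1}\varphi|\le10\sum_{s=t}^r\E_tJ_s,\qquad
\E_t(\pi_r\varphi-\pi_{t-1}\varphi)^2\le76\sum_{s=t}^r\E_tJ_s .
\]
\end{lemma}

As is customary for nonconvex SGD \cite{GL}, the output is randomized. Let $z_T=x_{t^*}$, where $t^*$ is independent of the run and uniform on the integers in $(T/2,T]$.

\begin{theorem}\label{thm:rate}
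Under Assumptions~\ref{as:reg}, \ref{as:noise}, \ref{as:step} and~\ref{as:model}, there is an event $\mathcal A_T$ such that
\[
\E\big[S(z_T)^2\,\mathbf 1_{\mathcal A_T}\big]\le Ca_T,\qquad
\Prob(\mathcal A_T^c)\le\frac{CI_T}{Ta_T^2}.
\]
Consequently, for every $\epsilon>0$,
\begin{equation}\label{eq:main}
\Prob\big(S(z_T)>\epsilon\big)\le C\Big(\frac{a_T}{\epsilon^2}+\frac{I_T}{Ta_T^2}\Big),
\qquad
\E S(z_T)^2\le C\Big(a_T+\frac{I_T}{Ta_T^2}\Big).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:rate}
For $\epsilon,\delta\in(0,1)$, take the constant step $\delta\epsilon^2/(2C)$. Then $z_T$ is $\epsilon$-stationary with probability at least $1-\delta$ once $T\ge8C^3\delta^{-3}\epsilon^{-4}I_T$. At fixed confidence this means $O(\epsilon^{-4})$ observations for finite models, and $O(\epsilon^{-4}\log^2(1/\epsilon))$ for the parametric models above. If the horizon is unknown, any admissible steps with $Ta_T^2/I_T\to\infty$ give $S(z_T)^2=O_{\Prob}(a_T)$. In the parametric case, steps of order $t^{-1/2}\log^2t$ qualify. Up to logarithms, these are the classical guarantees for SGD with $\theta^c$ known.
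\end{remark}

We now prepare the proof. Fix $T$ and put $a=a_T$, so that $a/2\le a_t\le2a$ for $T/2<t\le2T$. A \emph{window} is a pair $(t,m)$ of positive integers with
\[
t>T/2,\qquad t+m\le2T,\qquad \tau:=ma_t\le\tau_0,
\]
where $\tau_0\in(0,1]$ is the constant of Lemma~\ref{lem:window}. For a window, set $X_s=x_{t+s}-x_t$ and $\cU=\cX-x_t$, and define the $\cF_t$-measurable quantities
\begin{gather*}
g=\nabla\hH_{t-1}(x_t),\qquad b=g-\nabla H(x_t),\qquad
\gamma=\max_{u\in\cU}\Big\{-\ip gu-\frac{|u|^2}{2\tau}\Big\}\ge0,\\
j=J_t+\frac1m\sum_{s=0}^m\E_tJ_{t+s}+\frac1T,\qquad
\eta=\sqrt j+mj,\qquad \ell=\gamma+a+\eta .
\end{gather*}
Here $b$ is the gradient bias and $\eta$ is a statistical error. The number $\gamma$ is the decrease predicted by the posterior, a forward--backward gap of the type used in \cite{FH}. The next three lemmas hold under Assumptions~\ref{as:reg}, \ref{as:noise} and~\ref{as:step}. Their proofs are in Appendices~\ref{app:window}--\ref{app:two}.

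\begin{lemma}\label{lem:window}
If the constant $\tau_0$ is small enough, then for every window and all $0\le s\le m$:
\begin{enumerate}
\item[(a)] $\E_t|X_s|^2\le C\tau\ell$;
\item[(b)] $\E_t\ip g{X_s}\ge-C\ell$ and $\sum_{k=0}^s\E_t|\ip g{X_k}|\le Cs\ell$;
\item[(c)] $\E_t|\ip b{X_s}|\le C(\E_t\sqrt{J_{t+s}}+\eta+\tau\ell)$, and $\sum_{k=0}^m\E_t\sqrt{J_{t+k}}\le2m\sqrt j$;
\item[(d)] $\ell\le C(a+\eta)+\frac2m\sum_{k=0}^{m-1}\E_t[H(x_t)-H(x_{t+k})]$.
\end{enumerate}
\end{lemma}

Part (c) confines the iterates to a thin slab orthogonal to $b$. The central step is that nondegenerate noise cannot remain in a slab much thinner than the local sublevel set of the linearized objective. So the bias has little effect on that set, whatever the shape of $\cX$. The argument is a discrete, projected analogue of the Aleksandrov--Krylov occupation estimates for diffusions \cite{Krylov}.

\begin{lemma}\label{lem:abp}
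For each $\lambda\ge1$ there is $\kappa\in(0,1]$, depending only on $\lambda,d,B,L,\sigma,p$, with the following property. For every window, on the event $\{\ell\le\lambda a,\ \eta+\tau a\le\kappa a\}$, we have $S(x_t)^2\le C\lambda a/\tau$.
\end{lemma}

Applying this to short windows inside a long one removes the restriction on $\ell$.

\begin{lemma}\label{lem:two}
There is a constant $c_0\in(0,1]$ with the following property. Suppose that $a\le\tau_0/4$, let $n=\lfloor\tau_0/(4a)\rfloor$, and let $(t,2n)$ be a window. On the event $\{j\le c_0^2a^2\}$ we have $S(x_t)^2\le C\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
If $I_T\ge Ta^2$, take $\mathcal A_T=\emptyset$. If $a>\tau_0/4$, take the whole space and use $S\le B$. In the remaining case $1\le2n\le1/a\le\sqrt T$, so $(t,2n)$ is a window for every $t\in(T/2,T]$. Denote its quantities by $j_t,\eta_t,\ell_t$. Lemma~\ref{lem:info} and Jensen's inequality give
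\[
\E j_{t^*}\le CI_T/T,\qquad \E\eta_{t^*}\le C\sqrt{I_T/T}+CnI_T/T\le Ca .
\]
For each $k<2n$, telescoping gives $\sum_{T/2<t\le T}[H(x_t)-H(x_{t+k})]\le2Bk$. Averaging Lemma~\ref{lem:window}(d) over $t$ therefore yields
\[
\E\ell_{t^*}\le Ca+Cn/T\le Ca,
\]
since $n/T\le1/(aT)\le a$. Let $\mathcal A_T=\{j_{t^*}\le c_0^2a^2\}$. Lemma~\ref{lem:two} gives the first assertion, and Markov's inequality gives the second. Then \eqref{eq:main} follows from Markov's inequality and $S\le B$.
\end{proof}

\subsection{Asymptotic convergence and the step size threshold}

We now assume, as \cite{LLZ} does, that the prior has an atom at $\theta^c$. No covering condition is needed, and $\Theta$ is otherwise arbitrary.

\begin{theorem}\label{thm:threshold}
Let the step sizes satisfy Assumption~\ref{as:step} and $a_t\to0$.
\begin{enumerate}
\item[(i)] Suppose that $\sum_ta_t^2=\infty$. Under Assumptions~\ref{as:reg} and~\ref{as:noise} and $\pi_0(\{\theta^c\})>0$,
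\[
\lim_{T\to\infty}\frac{\sum_{t\le T}a_t^2\,\E S(x_t)^2}{\sum_{t\le T}a_t^2}=0 .
\]
In particular, almost surely $\liminf_tS(x_t)=0$, so the iterates cannot converge to a nonstationary point. If every $H(\cdot,\theta)$ is convex, then $\E H(x_t)\to\min_\cX H$.
\item[(ii)] Suppose that $\sum_ta_t^2<\infty$. There is a problem with $d=1$, $\nu=0$, two parameter values of positive prior mass, and strongly convex objectives, for which Assumptions~\ref{as:reg} and~\ref{as:noise} hold and the following occurs. From any $x_1$, with probability at least $1/2$, the iterates converge to the maximizer of $H$, which is not stationary. The two densities are linearly independent at every decision except one.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:threshold} contains the proof.

\begin{remark}
The problem in part (ii) satisfies the hypotheses of Proposition 3.16 and Theorem 3.21 of \cite{LLZ}, for example with $a_t=1/t$. It violates both conclusions. The proof of that proposition uses linear independence at a limit point of the iterates, and such a point can lie in the excluded null set. Our example exploits the fact that projected SGD fluctuates only on the scale $a_t$ near a sharp boundary minimum; see \cite{LWY}. The total information collected there is then of order $\sum_ta_t^2$.
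\end{remark}

\section{Examples}\label{sec:ex}

\subsection{A synthetic problem and a lower bound}

The following is a standard two-point argument, in the spirit of \cite{PT}. It shows that the exponent in Remark~\ref{rem:rate} is optimal over our class of problems.

\begin{proposition}\label{prop:lower}
Let $\cX=[-1,1]$, let $\Theta=\{-1,1\}$ carry the uniform prior, and let $\nu=1$. For each $T$ there is a model satisfying Assumptions~\ref{as:reg}, \ref{as:noise} and~\ref{as:model}, with $B,L,\sigma,p,I_T$ independent of $T$, that has the following property. For any method that makes $T$ adaptive observations and returns $z\in\cX$, some $\theta^c$ gives $\Prob(S(z)\ge T^{-1/4}/2)\ge1/4$.
\end{proposition}

\begin{proof}
Put $\epsilon=T^{-1/4}$, $h(x,\xi)=x^2/2+\xi$, and $\xi\sim\mathcal N(\frac12\theta\epsilon^2\sin(x/\epsilon),1)$. The mean and its first two derivatives in $x$ are bounded by $1/2$. Together with Lemma~\ref{lem:dither}, this gives the assumptions with uniform constants.

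Under $\theta$ we have $S(x)=|x+\frac12\theta\epsilon\cos(x/\epsilon)|$. The larger of these two values is $|x|+\frac12\epsilon|\cos(x/\epsilon)|\ge\epsilon/2$, so the two sets $\{S<\epsilon/2\}$ are disjoint. Each observation contributes divergence at most $\epsilon^4/2$. By the chain rule and Pinsker's inequality, the two laws of $z$ are within $1/2$ in total variation. The two failure probabilities therefore sum to at least $1/2$.
\end{proof}

\subsection{Pricing with linear demand}\label{sec:pricing}

Let $\cX=[x_-,x_+]\subset(0,\infty)$, $h(x,\xi)=-x\xi$, and $\xi\sim\mathcal N(\alpha-\beta x,1)$. The parameter $\theta=(\alpha,\beta)$ ranges over a compact set on which $\beta\ge0$ and $\alpha-\beta x_+\ge0$. If this set has interior points, then $\theta$ is not identifiable at any single price.

\begin{proposition}\label{prop:pricing}
This model satisfies Assumptions~\ref{as:reg} and~\ref{as:noise} with $\nu=0$, with constants that do not depend on the prior.
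\end{proposition}

\begin{proof}
Assumption~\ref{as:reg} follows from compactness and Gaussian moments. Let $\mu=\alpha-\beta x_t\ge0$, and let $\E[\,\cdot\mid\xi]$ refer to $\theta\sim\pi_t$ and $\xi\sim f(\cdot;x_t,\theta)$. Then
\begin{equation}\label{eq:priceG}
G_t=-\xi_t\big(1+x_t\,s(\xi_t)\big),\qquad s(\xi)=\E[\beta\mu\mid\xi]-\xi\,\E[\beta\mid\xi].
\end{equation}
Since $\beta\mu\ge0$, there is a constant $\xi_0>0$ such that $1+x_ts(\xi)\ge1/2$ for $|\xi|\le\xi_0$. Thus $G_t\le-\xi_0/4$ if $\xi_t\in[\xi_0/2,\xi_0]$, and $G_t\ge\xi_0/4$ if $-\xi_t\in[\xi_0/2,\xi_0]$. Both events have conditional probability bounded below. Values of $x_{t+1}$ on the two events differ by at least $a_t\min\{\xi_0/4,x_+-x_-\}$. So on one of them, $x_{t+1}$ is at least half this distance from any given number.
\end{proof}

Theorem~\ref{thm:rate} therefore applies to the unmodified algorithm in this model. If $\theta^c$ is an interior point and the prior has a density bounded below near it, then $I_T=O(\log^2T)$.

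\begin{remark}\label{rem:degenerate}
Assumption~\ref{as:noise} cannot be omitted, whatever the step sizes. We use an uninformative price as in \cite{HKZ}. Keep $h=-x\xi$, take $\cX=[1/2,3/2]$, and let $\xi$ be Bernoulli with mean $1/2-\beta(x-1)$. Give $\beta\in\{1/4,3/4\}$ the uniform prior, and let $\nu=0$ and $x_1=1$. At this price the posterior does not move, and $G_t=0$ for both values of $\xi_t$. Hence $x_t=1$ forever, although $S(1)=1/4$.
\end{remark}

\section{Conclusions}\label{sec:concl}

With nondegenerate gradient noise, Bayesian-SGD attains the classical SGD rate from decision-dependent data, up to the complexity factor $I_T$, without identifying the parameter. The usual requirement $\sum_ta_t^2<\infty$ must be reversed to guarantee this.

Three limitations remain. Our constants grow at least exponentially with $d$. The optimal order $T^{-1/2}$ for $S^2$ is obtained in probability, whereas optimizing the unconditional mean-square bound in \eqref{eq:main} gives $(I_T/T)^{1/3}$. Finally, convergence of the last iterate is proved only for convex models.

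\appendix

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

We use fractional powers of marginal likelihoods, an idea from \cite{Walker,Zhang}. Drop the subscript on $\Gamma_T,N_T,I_T$, and discard cells of zero prior mass. Let
\[
R_t(\theta)=\prod_{s\le t}\frac{f(y_s;x_s,\theta)}{f(y_s;x_s,\theta^c)},\qquad Z_t=\int R_t\,d\pi_0,
\]
and let $Z_{t,i}$ be the same integral over cell $i$. We have $\E Z_t=1$. Jensen's inequality on $\Theta_0$ gives $\E\log Z_t\ge-\Gamma-t\Gamma/T\ge-3\Gamma$ for $t\le2T$.

Put $q=1-1/\log N\in[1/2,1)$ and $\Phi_t=\log\sum_iZ_{t,i}^q$. Every probability vector $w$ on the cells satisfies $1\le\sum_iw_i^q\le N^{1-q}=e$. Hence $q\log Z_t\le\Phi_t\le q\log Z_t+1$. So $\Phi_t$ is integrable, $\Phi_0\le1$, and $\E\Phi_{2T}\ge-3\Gamma$.

Fix $t$ and write $f_c=f(\cdot;x_t,\theta^c)$. Let $w_i=Z_{t-1,i}/Z_{t-1}$ and $v_i=w_i^q/\sum_kw_k^q$, so that $w_i\le ev_i$. Let $f_i$ be the average of $f(\cdot;x_t,\theta)$ under $\pi_{t-1}$ conditioned on cell $i$. The weighted arithmetic--geometric mean inequality gives
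\[
\int f_i^qf_c^{1-q}\le(2q-1)+(2-2q)\int\sqrt{f_if_c}=1-(1-q)\rho^2(f_i,f_c).
\]
Since $\Phi_t-\Phi_{t-1}=\log\sum_iv_i(f_i(y_t)/f_c(y_t))^q$, Jensen's inequality yields
\[
\E_t[\Phi_t-\Phi_{t-1}]\le-(1-q)\sum_iv_i\rho^2(f_i,f_c).
\]
Thus the expectations of $\sum_iv_i\rho^2(f_i,f_c)$ over $t\le2T$ sum to at most $4\Gamma\log N=4I$. By convexity, $\rho^2(f(\cdot;x_t,\theta),f_i)\le I/T$ on cell $i$. The triangle inequality then gives $J_t\le2e\sum_iv_i\rho^2(f_i,f_c)+2I/T$. Summing gives the bound $(8e+4)I\le26I$. \qed

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

Fix $s\ge t$. Write $\pi=\pi_{s-1}$, $f_\theta=f(\cdot;x_s,\theta)$, $f_c=f_{\theta^c}$, and $\hf=\int f_\theta\,d\pi$. Then $\pi_s\varphi-\pi_{s-1}\varphi=\psi(y_s)$, where
\[
\psi=\hf^{-1}\int\varphi(\theta)(f_\theta-\hf)\,d\pi,\qquad|\psi|\le2,\qquad\int\psi\hf=0 .
\]
Factor $f_\theta-\hf$ as a difference of squares and use $\int(f_\theta^{1/2}+\hf^{1/2})^2d\pi\le4\hf$. The Cauchy--Schwarz inequality gives $\psi^2\hf\le4\int(f_\theta^{1/2}-\hf^{1/2})^2d\pi$. Convexity gives $\rho^2(\hf,f_c)\le J_s$, and so $\int\rho^2(f_\theta,\hf)\,d\pi\le4J_s$. Therefore
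\[
\|\psi\hf^{1/2}\|_{L^2}\le4\sqrt{J_s},\qquad
\|\psi f_c^{1/2}\|_{L^2}\le4\sqrt{J_s}+2\rho(\hf,f_c)\le6\sqrt{J_s}.
\]
Factoring again, $|\int\psi f_c|=|\int\psi(f_c-\hf)|\le10J_s$.

Write $D=\pi_r\varphi-\pi_{t-1}\varphi$ as its martingale part $M$ plus its predictable part $A$. We have shown that $\E_tM^2\le36\sum_s\E_tJ_s$ and $\E_t|A|\le10\sum_s\E_tJ_s$. The first claim follows. Since $|D|\le2$, we have $D^2\le D^2/2+M^2/2+2|A|$, which gives the second. \qed

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

Until the last step we use only $\tau\le1$. For $s<m$ define
\[
\delta_s=(a_{t+s}/a_t)\nabla\hH_{t+s}(x_{t+s})-g .
\]
By \eqref{eq:G} and nonexpansiveness of the projection, every $\cF_{t+s}$-measurable $u\in\cU$ satisfies
\begin{equation}\label{eq:step}
\E[|X_{s+1}-u|^2\mid\cG_{t+s}]\le|X_s-u|^2-2a_t\ip{g+\delta_s}{X_s-u}+a_t^2B^2 .
\end{equation}
The definition of $\gamma$ says that
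\begin{equation}\label{eq:gap}
-\ip gu\le\gamma+|u|^2/(2\tau)\qquad(u\in\cU).
\end{equation}
Lemma~\ref{lem:stable}, applied to the coordinates of $\nabla_xH(x_t,\theta)/B$, gives
\begin{equation}\label{eq:freeze}
\E_t|\nabla\hH_r(x_t)-g|^2\le Cmj\le C\eta\qquad(t-1\le r\le t+m).
\end{equation}
Assumption~\ref{as:step} gives $0\le1-a_{t+s}/a_t\le s/t$, and $(s/t)^2\le Cm/T\le C\eta$. Hence
\begin{equation}\label{eq:delta0}
\E_t|\delta_s|^2\le C(\eta+\E_t|X_s|^2).
\end{equation}

\emph{(a)} Take $u=0$ in \eqref{eq:step}. Use \eqref{eq:gap}, \eqref{eq:delta0}, the inequality $2a_t|\delta_s||X_s|\le|X_s|^2/m+a_t\tau|\delta_s|^2$, and $a_t\tau\le1/m$. The result is
\[
\E_t|X_{s+1}|^2\le(1+C/m)\,\E_t|X_s|^2+Ca_t\ell .
\]
Since $X_0=0$, this proves (a). With \eqref{eq:delta0} it also gives
\begin{equation}\label{eq:delta}
\E_t|\delta_s|^2\le C\ell .
\end{equation}

\emph{(b)} By \eqref{eq:gap} and (a), the negative part of $\ip g{X_s}$ has conditional mean at most $C\ell$. Sum \eqref{eq:step} with $u=0$ over the first $s$ steps, and use (a) and \eqref{eq:delta}. This gives $\sum_{k<s}\E_t\ip g{X_k}\le Cs\ell$, and hence $\sum_{k<s}\E_t|\ip g{X_k}|\le Cs\ell$. For $s\ge1$, the term $k=s$ exceeds the preceding term by at most $a_tB^2$.

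\emph{(c)} Let $r=t+s-1$. The gradient of $e_r$ is $2L$-Lipschitz, so
\[
|\ip b{X_s}|\le|e_r(x_{t+s})|+|e_r(x_t)|+L|X_s|^2+|\nabla\hH_r(x_t)-g|\,|X_s| .
\]
The first term is at most $2B\sqrt{J_{t+s}}$ by \eqref{eq:hell}. The second is at most $\pi_r\varphi$, where $\varphi(\theta)=|H(x_t,\theta)-H(x_t)|\le2B$. By Lemma~\ref{lem:stable} and \eqref{eq:hell}, $\E_t\pi_r\varphi\le2B\sqrt{J_t}+Cmj\le C\eta$. The last two terms have conditional mean at most $C(\eta+\tau\ell)$, by (a) and \eqref{eq:freeze}. The second assertion of (c) is the Cauchy--Schwarz inequality.

\emph{(d)} Let $u^*$ attain the maximum defining $\gamma$. Strong concavity and $0\in\cU$ give $|u^*|^2\le2\tau\gamma$. Sum \eqref{eq:step} with $u=u^*$ and divide by $2\tau$. By (a) and \eqref{eq:delta},
\[
\frac1m\sum_{s<m}\E_t\ip g{X_s}\le\ip g{u^*}+\frac{|u^*|^2}{2\tau}+Ca+C\sqrt\tau\,\ell=-\gamma+Ca+C\sqrt\tau\,\ell .
\]
Smoothness gives
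\begin{equation}\label{eq:taylor}
|H(x_{t+s})-H(x_t)-\ip g{X_s}|\le|\ip b{X_s}|+L|X_s|^2/2 .
\end{equation}
Combining these two bounds with (a) and (c), we obtain
\[
\ell\le\frac1m\sum_{s<m}\E_t[H(x_t)-H(x_{t+s})]+C(a+\eta)+C\sqrt\tau\,\ell .
\]
Choose $\tau_0$ so that the last term is at most $\ell/2$. \qed

\section{Proof of Lemma~\ref{lem:abp}}\label{app:abp}

Fix a history up to $\cF_t$ in the stated event. Put $\varepsilon=\eta+\tau\ell$, so that $0<\varepsilon\le\lambda\kappa a$.

\emph{Step 1: a sublevel set and a slab.} For $\Lambda\ge1$ define
\[
K=\{u\in\cU:\ |u|^2\le\Lambda\tau\ell,\ \ip gu\le\Lambda\ell\},\qquad
\Omega=\{u\in K:\ |\ip bu|\le\Lambda\varepsilon\}.
\]
By Lemma~\ref{lem:window}(a)--(c) and Markov's inequality, we can fix a constant $\Lambda$, independent of $\lambda$ and $\kappa$, such that
\begin{equation}\label{eq:occupy}
\frac1m\sum_{s=0}^m\Prob(X_s\notin\Omega\mid\cF_t)\le\frac p4 .
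\end{equation}
The set $K$ is compact and convex, contains $0$, and has nonempty interior. John's theorem \cite{John} states that for such a set there are a point $o$ and a positive definite matrix $A$ with
\[
o+\mathcal E\subset K\subset o+d\,\mathcal E,\qquad \mathcal E=\{w:w^\top A^{-1}w\le1\}.
\]
Since $0\in K$, every $u\in K$ satisfies
\begin{equation}\label{eq:john}
u^\top A^{-1}u\le4d^2,\qquad|\ip bu|\le2d\sqrt{b^\top Ab}.
\end{equation}

\emph{Step 2: a convex test function.} Let
\[
P=A^{-1}+\frac{bb^\top}{(\Lambda\varepsilon)^2},\qquad
M=A^{1/2}\big(A^{-1/2}PA^{-1/2}\big)^{1/2}A^{1/2}.
\]
Then $M$ is positive definite and $MA^{-1}M=P$. Hence
\begin{equation}\label{eq:det}
(\det M)^2=\det A\,\det P=1+\frac{b^\top Ab}{(\Lambda\varepsilon)^2}.
\end{equation}
Define the convex function
\[
V(x)=\max_{u\in o+\mathcal E}\Big\{\ip ux-\frac{3d}2(u-o)^\top M^{-1}(u-o)\Big\}.
\]
Its unique maximizer $u(x)$ is continuous in $x$, belongs to $K$, and is a subgradient of $V$ at $x$. The unconstrained maximizer $o+Mx/(3d)$ is feasible exactly when $x^\top Px\le9d^2$. For $x\in\Omega$, \eqref{eq:john} gives $x^\top Px\le4d^2+1$. So on $\Omega$,
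\[
u(x)=o+\frac{Mx}{3d},\qquad V(x)=\ip ox+\frac{x^\top Mx}{6d}.
\]
Put $u_s=u(X_s)$, $\Delta_s=X_{s+1}-X_s$, and
\[
D_s=V(X_{s+1})-V(X_s)-\ip{u_s}{\Delta_s}\ge0 .
\]
When $X_s$ and $X_{s+1}$ both lie in $\Omega$, we have $D_s=\Delta_s^\top M\Delta_s/(6d)$.

\emph{Step 3: a lower bound.} Let $v$ be a unit eigenvector of $M$. By Assumption~\ref{as:noise} and \eqref{eq:occupy}, the events
\[
\{X_s\in\Omega,\ X_{s+1}\in\Omega,\ |\ip v{\Delta_s}|\ge\sigma a/2\},\qquad 0\le s<m,
\]
have average conditional probability at least $p/2$. Summing over an orthonormal eigenbasis gives
\begin{equation}\label{eq:low}
\frac1m\sum_{s<m}\E_tD_s\ge\frac{p\sigma^2a^2}{48d}\tr M .
\end{equation}

\emph{Step 4: an upper bound.} Let $W(x)=|x|^2/2-V(x)$. Then $W(0)=0$. Also $W\ge-\Lambda\tau\ell/2$, because $V(x)\le\sqrt{\Lambda\tau\ell}\,|x|$. Expanding the squares shows that
\[
W(X_{s+1})-W(X_s)+D_s=\tfrac12|X_{s+1}-u_s|^2-\tfrac12|X_s-u_s|^2 .
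\]
By \eqref{eq:step}, the right side has conditional mean at most
\[
a_t\,\E_t\ip{g+\delta_s}{u_s-X_s}+a_t^2B^2/2\le Ca\ell .
\]
Here we used $u_s\in K$, Lemma~\ref{lem:window}(a),(b), and \eqref{eq:delta}. Summing over $s$ and using $\tau/m=a_t$, we get $m^{-1}\sum_{s<m}\E_tD_s\le Ca\ell\le C\lambda a^2$.

Comparison with \eqref{eq:low} gives $\det M\le(\tr M/d)^d\le(C\lambda)^d$. By \eqref{eq:john} and \eqref{eq:det},
\[
\max_{u\in K}|\ip bu|\le2d\Lambda\varepsilon(C\lambda)^d\le2d\lambda(C\lambda)^d\kappa\,\Lambda a .
\]
Choose $\kappa$ so that $2d\lambda(C\lambda)^d\kappa\le1$. Then
\begin{equation}\label{eq:bias}
|\ip bu|\le\Lambda\ell\qquad(u\in K).
\end{equation}

\emph{Step 5: stationarity.} Let $w=\Proj_\cU(-\nabla H(x_t))$. Then $|w|=S(x_t)$ and $\ip{\nabla H(x_t)}w\le-|w|^2$. We may assume that $w\ne0$. Let $\omega\in(0,1]$ be maximal with $u:=\omega w\in K$. If $\omega=1$, then $|w|^2\le\Lambda\tau\ell$, which suffices. Otherwise one of the two inequalities defining $K$ is tight at $u$. By \eqref{eq:bias},
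\[
\ip gu\le-\omega|w|^2+\Lambda\ell<\Lambda\ell,
\]
so $|u|^2=\Lambda\tau\ell$. The same display and \eqref{eq:gap} give
\[
|u|\,|w|=\omega|w|^2\le\Lambda\ell+\gamma+\Lambda\ell/2\le3\Lambda\ell .
\]
Hence $S(x_t)^2\le9\Lambda\ell/\tau\le9\Lambda\lambda a/\tau$. \qed

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

Unprimed quantities refer to the window $(t,2n)$. Fix a history with $j\le c_0^2a^2$. Since $\tau_0/8\le na\le\tau_0/4$, we have $\eta\le2c_0a$. Let
\[
m=\lfloor c_0na/\ell\rfloor\le c_0n .
\]
If $m=0$, then $\ell\ge c_0\tau_0/8$, and the claim follows from $S\le B$ once $c_0$ is fixed. Assume that $m\ge1$. Constants below do not depend on $c_0$ until it has been chosen.

Let $k$ be independent of the run and uniform on $\{0,\dots,n-1\}$, and let $\overline\E$ denote $\E_t$ with $k$ also averaged. The pair $(t+k,m)$ is a window. Denote its quantities by $\tau',j',\eta',\ell'$. Then $\tau'\le2am\le c_0$. The definition of $j$ gives $\overline\E j'\le7j$, and hence
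\[
\overline\E\eta'\le\sqrt{7j}+7mj\le7\eta\le14c_0a .
\]
Apply Lemma~\ref{lem:window}(d) to the short windows and telescope in $k$:
\[
\overline\E\ell'\le Ca+\frac2{mn}\sum_{s<m}\ \sum_{i<s}\E_t[H(x_{t+i})-H(x_{t+n+i})].
\]
Now use \eqref{eq:taylor} and Lemma~\ref{lem:window}(a)--(c) for the long window. For the indices $i<s$ use the second bound in (b), and for the indices $n+i$ use the first. Each inner sum is then at most
\[
Cm\ell+C\sum_{i=0}^{2n}\E_t\sqrt{J_{t+i}}\le C(m\ell+n\sqrt j)\le Cna .
\]
So there is a constant $C_1\ge1$, independent of $c_0$, such that $\overline\E\ell'\le C_1a$ and, by part (a), $\overline\E|x_{t+k}-x_t|^2\le C_1\ell$. By Markov's inequality, the following hold together with conditional probability at least $1/4$:
\[
\ell'\le4C_1a,\qquad\eta'\le56c_0a,\qquad|x_{t+k}-x_t|^2\le4C_1\ell .
\]

Take $\lambda=4C_1$ in Lemma~\ref{lem:abp}, and set $c_0=\kappa/57$. On the event just described,
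\[
S(x_{t+k})^2\le Ca/\tau'\le C/m\le C\ell,
\]
because $m\ge c_0na/(2\ell)$. Since $S$ is Lipschitz, $S(x_t)^2\le C\ell$ on this event. Both sides of the last inequality are determined by the fixed history, so it holds for that history. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

\subsection*{Part (i)}

Constants may now also depend on $\diam\cX$. A weighted mean refers to the weights $a_t^2$ on $t\le T$, as $T\to\infty$.

\emph{The gradient bias.} Take $R_t$ and $Z_t$ from Appendix~\ref{app:info}. As in \cite[Lemma 3.13]{LLZ}, we have $Z_t\ge\pi_0(\{\theta^c\})$ and
\[
\E_t[\log Z_{t-1}-\log Z_t]=D_{KL}\big(f(\cdot;x_t,\theta^c)\,\|\,\hf_{t-1}(\cdot;x_t)\big).
\]
By \eqref{eq:hell},
\begin{equation}\label{eq:sum}
\sum_t\E\,e_{t-1}(x_t)^2\le4B^2\log\big(1/\pi_0(\{\theta^c\})\big).
\end{equation}
Let $b_t=\nabla e_t(x_t)$. The value $e_t(x_{t+1})$ differs from $e_t(x_t)+\ip{b_t}{x_{t+1}-x_t}$ by at most $La_t^2|G_t|^2$. Given $\cG_t$, this affine expression has absolute value at least $\sigma a_t|b_t|$ with probability at least $p$. Also $|G_t|^2\le2B^2/p$ with probability at least $1-p/2$. Therefore
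\[
a_t^2|b_t|^2\le C\,\E[e_t(x_{t+1})^2\mid\cG_t]+Ca_t^4 .
\]
Since $\sum_ta_t^2=\infty$ and $a_t\to0$, the weighted mean of $\E|b_t|^2$ tends to zero.

\emph{The posterior objective.} For bounded $\varphi\ge0$, the process $\int\varphi R_t\,d\pi_0$ is a nonnegative martingale. As $Z_t$ is bounded below, $\pi_t\varphi$ converges almost surely for every bounded $\varphi$. Apply this to $H(x,\cdot)$ and $\nabla_xH(x,\cdot)$ on a countable dense set of $x$. By equicontinuity,
\[
\omega_n:=\sup_{t\ge n}\big(\|\hH_t-\hH_n\|_\infty+\|\nabla\hH_t-\nabla\hH_n\|_\infty\big)\to0
\quad\text{almost surely}.
\]
Since $\omega_n\le4B$, we also have $w_n:=\E\omega_n\to0$.

\emph{Descent.} We use the Moreau envelope argument of \cite{DD}. Fix $n$ and let $F=\hH_n$. Let $\Psi(x)=\min_{u\in\cX}\{F(u)+L|u-x|^2\}$, with unique minimizer $\bar x$. Then $|\Psi|\le B$, and smoothness gives
\[
\ip{\nabla F(x)}{x-\bar x}\ge F(x)-F(\bar x)-\tfrac L2|x-\bar x|^2\ge\tfrac L2|x-\bar x|^2 .
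\]
From $\Psi(x_{t+1})\le F(\bar x_t)+L|x_{t+1}-\bar x_t|^2$ and \eqref{eq:G}, we get for $t>n$
\begin{equation}\label{eq:moreau}
\E\Psi(x_{t+1})\le\E\Psi(x_t)-L^2a_t\,\E|x_t-\bar x_t|^2+Ca_t(w_n+a_t).
\end{equation}
Multiply by $a_t$ and sum. As $a_t$ is nonincreasing, the terms involving $\Psi$ contribute at most $2B$. So the weighted mean of $\E|x_t-\bar x_t|^2$ has upper limit at most $Cw_n$. The optimality condition $\bar x=\Proj_\cX(\bar x-\nabla F(\bar x)-2L(\bar x-x))$ implies
\[
S(x_t)\le(2+3L)|x_t-\bar x_t|+\omega_n+|b_t| .
\]
Letting $n\to\infty$ proves that the weighted mean of $\E S(x_t)^2$ tends to zero. Hence $\liminf_t\E S(x_t)^2=0$, and Fatou's lemma gives $\liminf_tS(x_t)=0$ almost surely.

\emph{The convex case.} Now $F$ is convex, and the optimality condition gives
\[
L|x-\bar x|^2\le\Psi(x)-\min F\le C|x-\bar x| .
\]
Let $Q_t=\E[\Psi(x_t)-\min F]$. By \eqref{eq:moreau}, $Q_{t+1}\le Q_t-a_tQ_t^2/C+Ca_t(w_n+a_t)$. Since $a_t\to0$ and $\sum_ta_t=\infty$, this forces $\limsup_tQ_t\le C\sqrt{w_n}$. Using $F(x)\le\Psi(x)+B|x-\bar x|$, we obtain
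\[
\limsup_t\E[F(x_t)-\min F]\le Cw_n^{1/4}.
\]
For $t>n$ we have $|H(x_t)-F(x_t)|\le\omega_n+|e_{t-1}(x_t)|$. By \eqref{eq:sum}, letting $n\to\infty$ shows that $H(x_t)$ converges in $L^1$ to $\lim_n\min\hH_n$. In particular $\E H(x_t)$ converges. Convexity and the projection inequality give $H(x)-\min H\le(B+\diam\cX)S(x)$. Since $\liminf_t\E S(x_t)=0$, the limit is $\min H$.

\subsection*{Part (ii)}

Use the model of Section~\ref{sec:pricing} with
\[
\cX=[1,1+a_1/2]\subset[1,3/2],\qquad\Theta=\{\theta^c,\theta'\},\qquad\theta^c=(4,1),\qquad\theta'=(7,4).
\]
Proposition~\ref{prop:pricing} applies. The two mean demands agree only at $x=1$, so the densities are linearly independent elsewhere. The derivatives of the two objectives are $2x-4\in[-2,-1]$ and $8x-7\ge1$. Thus $x=1$ maximizes $H$ and is not stationary.

Let $u_t=x_t-1$, and let $N$ be the first $t\ge1$ with $\pi_t(\theta^c)>1/6$. On $\{t<N\}\in\cG_t$ we have $\E[G_t\mid\cG_t]\ge1/2$. By \eqref{eq:priceG}, $|G_t|\le C(1+\xi_t^2)$. So the conditional third moment of $|G_t|$ is bounded independently of the prior. For $u\ge0$ and real $z$,
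\[
(u-z)_+^3\le u^3-3u^2z+3uz^2+|z|^3 .
\]
Since $u_{t+1}\le(u_t-a_tG_t)_+$, on $\{t<N\}$ we obtain
\[
\E[u_{t+1}^3\mid\cG_t]\le u_t^3-\tfrac32a_tu_t^2+Ca_t^2u_t+Ca_t^3\le u_t^3-a_tu_t^2+Ca_t^3 .
\]

Put $U_t=\E[u_t^3\mathbf 1_{t<N}]$ and $Y_t=\E[u_t^2\mathbf 1_{t<N}]$. Then $Y_t\le(U_t-U_{t+1})/a_t+Ca_t^2$. Assumption~\ref{as:step} gives $1/a_t-1/a_{t-1}\le1/(ta_t)\le1/a_1$, and $u_t\le a_1/2$ gives $U_t\le a_1Y_t/2$. Summation by parts yields
\[
\sum_{t\le n}Y_t\le\frac1{a_1}\sum_{t\le n}U_t+C\sum_ta_t^2\le\frac12\sum_{t\le n}Y_t+C\sum_ta_t^2 .
\]
Hence $\E\sum_{t\le N}u_t^2\le C_2$, where $C_2<\infty$ does not depend on the prior.

The residuals $r_s=y_s-(4-x_s)$ are conditionally standard normal, and
\[
\log R_t(\theta')=-\sum_{s\le t}\big(3u_sr_s+\tfrac92u_s^2\big).
\]
Doob's inequality gives $\E\sup_{t\le N}|\log R_t(\theta')|\le6\sqrt{C_2}+\frac92C_2$. On $\{N<\infty\}$, Bayes' rule gives $R_N(\theta')<5\pi_0(\theta^c)/\pi_0(\theta')$. By Markov's inequality, $\Prob(N<\infty)\le1/2$ if $\pi_0(\theta^c)>0$ is small enough. On $\{N=\infty\}$ we have $\sum_tu_t^2<\infty$ almost surely. On that event $x_t\to1$, and $\pi_t(\theta^c)\le1/6$ for all $t$. \qed

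\end{document}
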